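# A Square-Root Law for Relative Regret in Multistage Covering Programs with Independent Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case relative cost of not knowing the demand distributions in a class of multistage stochastic linear programs. The programs have nonnegative costs, no cost-free rays, free disposal, and independent nonnegative demands on the right-hand side. Each demand can be met at a finite unit cost after it is observed. Let $\lambda$ be the expected cost of meeting all demand in that way, divided by the cost of the mean-value problem.

Suppose that there are no fixed capacities or initial stocks, and that only the means are known. Then the min-max ratio to the fully informed optimum, called the Relative Expected Value of Distribution (REVD), is at most $\sqrt{2\lambda}$ for any number of items and stages. For $\lambda\ge2$ this is best possible. Without independence, the best bound is $\lambda$.

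The proof rests on an exact formula. For every uniformly integrable information set with known mean, with or without capacities, the worst min-max REVD over all such programs is the value of a problem about a single random variable. The bound is achieved, to any accuracy, by solving the program under one surrogate distribution constructed for it. For information such as a mean with a support or variance bound, no uncapacitated program has a min-max REVD above $2\sqrt2$ times that of one newsvendor with the same information and the same $\lambda$. This constant is also best possible.

## 1 Introduction

A planner faces nonnegative random demands $z_1,\dots,z_n$, revealed in this order. For $s=0,\dots,n$, a vector $x_s$ of activity levels is chosen once $z_1,\dots,z_s$ are known. Some of these vectors may be empty; a two-stage problem has only $x_0$ and $x_n$. When the demand law $P$ is known, the planner solves

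$$G_P^*\equiv\min_x\ G_P(x)\equiv E_P[c^Tx]\qquad\text{s.t.}\quad Ax+r\ge Bz,\quad x\ge0, \tag{1}$$

over all policies $x=(x_0,\dots,x_n)$. Here $c$, $r$ and $B$ are nonnegative, and $A$ is arbitrary. We call (1) a *covering program*. It is *uncapacitated* if $r=0$; capacity and stock can then be bought, but none is given in advance. Two assumptions are in force throughout.

* **(A1)** $c^Tx>0$ for every nonzero $x\ge0$ with $Ax\ge0$.
* **(A2)** For every $i$, the emergency cost $t_i\equiv\min\{c^Tx: Ax\ge Be_i,\ x\ge0,\ x_0=\dots=x_{i-1}=0\}$ is finite.

The model includes flexible capacity, assembly, transshipment, and multi-echelon inventory with lead times, provided that costs are linear and surplus can be discarded for free. Except in Section 4, the $z_i$ are independent. They may be factors that enter many constraints through $B$.

Let $\mu_i>0$ be the mean of $z_i$, and let $D$ be the optimal cost when $z=\mu$. We assume $D>0$ and define the *cost ratio*

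$$\lambda\equiv\frac{\sum_i t_i\mu_i}{D}\ \ge 1 .$$

A newsvendor with ordering cost $c$, stock-out cost $t\ge c$ and no holding cost has $\lambda=t/c$.

In practice $P$ is only partly known. For the newsvendor, Scarf [14] minimized the worst expected cost given two moments. Yue, Chen and Wang [15] and Perakis and Roels [12] minimized the worst absolute regret. Zhu, Zhang and Ye [16] studied the relative regret

$$REVD^*\equiv\inf_x\ \sup_P\ \frac{G_P(x)}{G_P^*},$$

where $P$ ranges over the laws consistent with the information. They computed it for one item, given the mean and either the support or the standard deviation. They also proposed two further tasks: to bound the REVD for general classes of stochastic programs, and to find distributions that are safe to assume in such programs.

Much of the work on larger models concerns the worst expected cost rather than the regret. Examples are [1] for unknown correlation, [4] for a budget constraint, and [8] for several locations. The closest ratio bounds that we know for programs like (1) are those of Bertsimas and Goyal [2] and Bertsimas, Goyal and Sun [3]. They enlarge a plan for average demand until it covers a bounded support, so their factors depend on the shape of that support. For profit rather than cost, Cristi, Russo and Zhang [7] show that laws with the same moments can call for incompatible orders.

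This paper carries out both tasks for covering programs.

* Theorem 1 constructs a safe distribution for each program. Theorem 2 shows that its guarantee equals the worst min-max REVD over the whole class.
* Theorem 3 gives the value $\min\{\lambda,\sqrt{2\lambda}\}$ for uncapacitated programs when only the means are known. Theorem 4 adds support or variance information.
* Theorem 5 compares uncapacitated programs with the one-item model of [16] without holding cost.
* Theorem 6 gives the exact worst case for dependent demands.

None of the bounds depends on the number of items or stages. They are sharp over the class, and a particular program may admit a smaller ratio.

The proofs use several known ideas: the increasing convex order [11], convexity along averages of quantile functions [10], and the solution of games by multiplicative weights [9]. We answer a randomizing adversary with an enlarged copy of its own strategy and then count ranks. A similar argument proves the existence of stable lotteries in committee selection [6].

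## 2 Min-Max REVD with a general information set

For a law $P$ on $[0,\infty)$ with finite mean, let $z_P(u)$ be its quantile at level $1-u$. Its (upper) *Lorenz curve* is

$$L_P(u)\equiv\int_0^u z_P(v)\,dv,\qquad 0\le u\le1 .$$

This curve is continuous, concave and nondecreasing, and it runs from $0$ to the mean. A nonnegative combination of Lorenz curves is again a Lorenz curve. We identify a law with its curve and write

$$d(P,Q)\equiv\max_{0\le u\le1}\,[L_P(u)-L_Q(u)]\ \ge0 .$$

For a product law $Q$, let $x^Q$ be the *plug-in policy*. At each stage it acts optimally from the history actually observed, on the assumption that the remaining demands follow $Q$. All lemmas are proved in the Appendix.

**Lemma 1.** The policy $x^Q$ is feasible for every $z\ge0$. For all product laws $P$ and $Q$ with finite means,

$$G_P^*\le G_P(x^Q)\le G_Q^*+\sum_i t_i\,d(P_i,Q_i). \tag{2}$$

A law with mean $\mu_i$ has a curve above $\mu_iu$. Hence (2) includes Jensen's bound: the optimal cost under any product law with means $\mu$ is at least $D$.

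Call $\alpha\ge0$ *admissible* if $r=0$ or $\alpha\le1$.

**Lemma 2.** $G_Q^*$ is a convex function of $(L_{Q_1},\dots,L_{Q_n})$. If all the curves are multiplied by an admissible $\alpha$, the optimal cost is at most $\alpha G_Q^*$.

For a set $H$ of one-dimensional laws, define

$$\Delta_H(\alpha)\equiv\sup\ \sum_j\omega_j\max_{0\le u\le1}\Big[L^j(u)-\alpha\sum_k\omega_kL^k(u)\Big]. \tag{3}$$

The supremum is over finite lists $L^1,\dots,L^m$ from $H$ and probability weights $\omega$. By continuity, equal weights give the same supremum if repetitions are allowed. Note that $\Delta_H$ does not depend on the program.

**Theorem 1.** Let $H_1,\dots,H_n$ be uniformly integrable sets of laws on $[0,\infty)$, let $\alpha$ be admissible, and let $\varepsilon>0$. There is a product law $Q$ such that, for every product law $P$ with $P_i\in H_i$,

$$G_P(x^Q)\ \le\ G_Q^*+\sum_it_i\,d(P_i,Q_i)\ \le\ \alpha G_P^*+\sum_it_i\Delta_{H_i}(\alpha)+\varepsilon. \tag{4}$$

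*Proof.* The first inequality is Lemma 1. For the second, suppose first that each $H_i$ has at most $M$ elements, all with mean at most $\mu_i$.

For nonnegative weights $\omega=(\omega_{i\theta})$, $\theta\in H_i$, put $L_i^\omega=\sum_\theta\omega_{i\theta}L_\theta$. Let $\Phi(\omega)$ be the optimal cost under the product law with these curves. By Lemma 2, $\Phi$ is convex. By (2), raising $\omega_{i\theta}$ by $s$ raises $\Phi$ by an amount in $[0,st_i\mu_i]$. So every subgradient $\xi$ at a positive $\omega$ has $0\le\xi_{i\theta}\le t_i\mu_i$.

Start with uniform weights on each $H_i$. In round $k=1,\dots,K$, take a subgradient $\xi^k$ of $\Phi$ at $\omega^k$, and set

$$\gamma^k_{i\theta}=t_i\,d(\theta,\alpha L_i^{\omega^k})-\alpha\xi^k_{i\theta},\qquad \omega^{k+1}_{i\theta}\propto\omega^k_{i\theta}\exp(\eta_i\gamma^k_{i\theta}),$$

normalizing separately for each $i$. Define $Q$ by $L_{Q_i}=\frac\alpha K\sum_kL_i^{\omega^k}$.

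The gains $\gamma_{i\theta}^k$ lie in an interval of length $\Gamma_i=(1+\alpha)t_i\mu_i$. If $\Gamma_i>0$, take $\eta_i=\sqrt{8\ln M/K}/\Gamma_i$; otherwise the gains vanish and any $\eta_i$ will do. The exponential weights bound [5, Theorem 2.2] states that, for every $P_i\in H_i$,

$$\frac1K\sum_k\gamma^k_{iP_i}\le\frac1K\sum_k\sum_\theta\omega^k_{i\theta}\gamma^k_{i\theta}+\Gamma_i\sqrt{\frac{\ln M}{2K}} .$$

Let $\omega^P$ put weight one on each $P_i$, and let $\varepsilon_K=\sum_i\Gamma_i\sqrt{\ln M/(2K)}$. Sum over $i$, and use (3) and the convexity of $d$ in its second argument:

$$\begin{aligned}\sum_it_i\,d(P_i,Q_i)&\le\sum_it_i\Delta_{H_i}(\alpha)+\frac\alpha K\sum_k(\xi^k)^T(\omega^P-\omega^k)+\varepsilon_K\\ &\le\sum_it_i\Delta_{H_i}(\alpha)+\alpha G_P^*-\frac\alpha K\sum_k\Phi(\omega^k)+\varepsilon_K .\end{aligned}$$

By Lemma 2, $G_Q^*\le\frac\alpha K\sum_k\Phi(\omega^k)$. This proves (4) for large $K$.

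In general, uniform integrability makes the curves in $H_i$ bounded and equicontinuous. So $H_i$ contains a finite $\delta$-net for the uniform norm. Apply the finite case to these nets. Replacing each $P_i$ by a nearest net point changes $d(P_i,Q_i)$ by at most $\delta$. By (2), it changes $G_P^*$ by at most $\delta\sum_it_i$. A small $\delta$ gives (4). ∎

Each round needs one subgradient of a stochastic program with a known law. For finite sets, an error of $\epsilon\sum_it_i\mu_i$ takes $O((1+\alpha)^2\epsilon^{-2}\ln M)$ rounds, whatever the value of $n$. The choice $\alpha=1$ bounds the absolute regret, also in capacitated programs.

From now on, $H$ is a set of laws with mean one, and the information is that each $z_i/\mu_i$ has its law in $H$. Define

$$\rho_H(\lambda)\equiv\min_{\alpha\ge0}\,[\alpha+\lambda\Delta_H(\alpha)],\qquad \rho^{cap}_H(\lambda)\equiv\min_{0\le\alpha\le1}\,[\alpha+\lambda\Delta_H(\alpha)] .$$

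Both are at most $\lambda$, since $\Delta_H(0)=1$. The next lemma applies to all policies, including randomized ones.

**Lemma 3.** For every $H$, $\lambda\ge1$ and $\varepsilon>0$, there is an uncapacitated two-stage covering program with cost ratio $\lambda$ and $REVD^*\ge\rho_H(\lambda)-\varepsilon$. There is also a capacitated one with $REVD^*\ge\rho_H^{cap}(\lambda)-\varepsilon$.

For the matching upper bound, note that $\sum_it_i\Delta_{H_i}(\alpha)=\lambda D\Delta_H(\alpha)$, and divide (4) by $G_P^*\ge D$. We obtain

**Theorem 2.** Let $H$ be uniformly integrable and let $\lambda\ge1$. With independent demands, the supremum of $REVD^*$ over uncapacitated covering programs with cost ratio $\lambda$ equals $\rho_H(\lambda)$. Over all covering programs with cost ratio $\lambda$, it equals $\rho_H^{cap}(\lambda)$. Neither supremum changes if only two-stage programs are allowed.

## 3 Min-Max REVD with mean, support and standard deviation

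We now estimate (3).

**Lemma 4.**

(a) If every law in a set $H'$ has mean at most one, then $\Delta_{H'}(\alpha)\le\int_0^1(1-\alpha s)^+ds$. For $\alpha\ge1$ the integral equals $1/(2\alpha)$.

(b) Let $\alpha\ge1$ and $\beta\ge0$. If $L_P(u)\le\beta(1-u)+\alpha u$ for all $P\in H$ and all $u$, then $\Delta_H(\alpha)\le\beta/(2\alpha)$.

The set of all laws with a given mean is not uniformly integrable. To handle it, we show that even an informed planner pays almost the full emergency cost for very large demands. Let $P\wedge\ell$ denote the law of $(\min\{z_i,\ell\})_i$.

**Lemma 5.** Fix an uncapacitated program and the means $\mu$. There is a constant $C$ such that, for all product laws $P$ with these means and all $\ell>0$,

$$G^*_{P\wedge\ell}+\sum_it_iE(z_i-\ell)^+\le G_P^*+C/\ell .$$

**Theorem 3.** Consider an uncapacitated covering program with independent demands of which only the means are known. For every $\alpha\ge1$ and $\varepsilon>0$, there is a product law $Q$ with

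$$G_P(x^Q)\le\alpha G_P^*+\frac1{2\alpha}\sum_it_i\mu_i+\varepsilon \tag{5}$$

for all product laws $P$ with those means. The supremum of $REVD^*$ over such programs with cost ratio $\lambda$ is exactly

$$\min\{\lambda,\sqrt{2\lambda}\}.$$

*Proof.* Apply Theorem 1 with $H_i$ the set of laws on $[0,\ell]$ with mean at most $\mu_i$. By Lemma 4(a), $\Delta_{H_i}(\alpha)\le\mu_i/(2\alpha)$. Also

$$d(P_i,Q_i)\le d(P_i\wedge\ell,Q_i)+E(z_i-\ell)^+.$$

Combining (2) with the second inequality in (4) for $P\wedge\ell$ gives

$$G_P(x^Q)\le\alpha G^*_{P\wedge\ell}+\sum_it_iE(z_i-\ell)^++\frac1{2\alpha}\sum_it_i\mu_i+\frac\varepsilon2 .$$

Since $\alpha\ge1$, Lemma 5 gives (5) for large $\ell$.

If $\lambda\ge2$, the choice $\alpha=\sqrt{\lambda/2}$ yields $REVD^*\le\sqrt{2\lambda}$. For every $\lambda$, using emergency supply alone costs $\lambda D$, so $REVD^*\le\lambda$.

For the lower bound, fix $h>1$. Give equal weight to the mean-one laws on $\{0,h^j\}$, $j=1,\dots,m$, whose curves are $L^j(u)=\min\{h^ju,1\}$. At $u=h^{-j}$ we have $L^k(u)=1$ for $k\ge j$, and $L^k(u)\le1/h$ for $k<j$. The sum in (3) is therefore at least

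$$\frac1m\sum_{j=1}^m\Big(1-\alpha\,\frac{m-j+1}m-\frac\alpha h\Big)^+ .$$

As $m,h\to\infty$, this tends to $\int_0^1(1-\alpha s)^+ds$, uniformly for bounded $\alpha$. The minimum over $\alpha\ge0$ of $\alpha+\lambda\int_0^1(1-\alpha s)^+ds$ is $\min\{\lambda,\sqrt{2\lambda}\}$. Lemma 3 completes the proof. ∎

Call $H$ *closed under contraction* if it contains every mean-one law whose curve lies below the curve of a member of $H$. Two examples correspond to the information models of [16]:

* $H[a,b]$, the mean-one laws on $[1-a,1+b]$, where $0<a\le1$ and $b>0$;
* $H(\sigma)$, the mean-one laws on $[0,\infty)$ with standard deviation at most $\sigma$.

Put $e(u)=\sup_{P\in H}L_P(u)-u$. In the two examples,

$$e(u)=\min\{bu,\ a(1-u)\}\qquad\text{and}\qquad e(u)=\min\{\sigma\sqrt{u(1-u)},\ 1-u\},$$

respectively. As in the one-item problem, two-point laws suffice for the worst case. Let $\tau(u,v)=\min\{u/v,(1-u)/(1-v)\}$, with $\tau=0$ for $v\in\{0,1\}$.

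**Lemma 6.** If $H$ is closed under contraction, then

$$\Delta_H(\alpha)=\sup_\omega\Big\{\int[e(u)-(\alpha-1)u]\,d\omega(u)-\alpha\iint e(v)\tau(u,v)\,d\omega(u)\,d\omega(v)\Big\},$$

where $\omega$ ranges over finitely supported probability measures on $[0,1]$.

Thus the exact constants come from a quadratic problem on the unit interval. The following estimates are explicit.

**Theorem 4.** For $\lambda\ge1$,

$$\rho_{H[a,b]}(\lambda)\le\min_{1\le\alpha\le1+b}\Big[\alpha+\frac{\lambda a(1+b-\alpha)}{2b\alpha}\Big],$$

$$\rho_{H(\sigma)}(\lambda)\le\inf_{\alpha>1}\Big[\alpha+\frac{\lambda\sigma^2}{8\alpha(\alpha-1)}\Big]\le1+\min\Big\{\sigma\sqrt{\lambda/2},\ (\lambda\sigma^2)^{1/3}\Big\}.$$

For fixed $\sigma>0$ and all large $\lambda$, the ratio $\rho_{H(\sigma)}(\lambda)/(\lambda\sigma^2)^{1/3}$ lies between $0.59$ and $0.95$.

*Proof.* Lemma 4(b) applies whenever $e(u)\le\beta(1-u)+(\alpha-1)u$. For $H[a,b]$, a minimum is at most a convex combination, so $\beta=a(1+b-\alpha)/b$ works. For $H(\sigma)$, the arithmetic-geometric mean inequality gives $\beta=\sigma^2/(4(\alpha-1))$. Bounding $\alpha(\alpha-1)$ below by $\alpha-1$ or by $(\alpha-1)^2$ and minimizing gives $1+\sigma\sqrt{\lambda/2}$ and $1+\frac32(\lambda\sigma^2/4)^{1/3}$.

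For the lower bound, let $\alpha$ be large. In Lemma 6, put mass $1/(2\alpha)$ at $u=(\sigma/4\alpha)^2$ and the rest at $0$. This gives

$$\Delta_{H(\sigma)}(\alpha)\ge\frac1{2\alpha}\Big[\frac{e(u)}2-\alpha u\Big]=(1-o(1))\frac{\sigma^2}{32\alpha^2}.$$

So $\Delta_{H(\sigma)}$ is positive as well as nonincreasing. Since $\rho_{H(\sigma)}(\lambda)=o(\lambda)$, the minimizing $\alpha$ tends to infinity with $\lambda$. Hence $\rho_{H(\sigma)}(\lambda)\ge(1-o(1))\frac32(\lambda\sigma^2/16)^{1/3}$. ∎

Finally we compare the whole class with one item. Let $R_H(\lambda)$ be the min-max REVD of the newsvendor whose order $q$ costs $q+\lambda E(z-q)^+$.

**Theorem 5.** Let $H$ be uniformly integrable and closed under contraction, and let $\lambda\ge1$. Then

$$R_H(\lambda)\le\rho_H(\lambda)\le2\sqrt2\,R_H(\lambda),$$

and no constant smaller than $2\sqrt2$ is valid for all such $H$ and $\lambda$. If $\lambda\ge4R_H(\lambda)$, then also $\rho_H(\lambda)-1\le5.5\,(R_H(\lambda)-1)$.

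The proof is in Appendix 7.7.

## 4 Min-Max REVD with dependent demands

In this section $P$ ranges over all joint laws for which each $z_i/\mu_i$ has its law in $H$.

Let $\bar x$ solve the mean-value problem, and let $x^{(i)}$ attain the minimum in (A2). For admissible $\alpha$, the policy

$$\alpha\bar x+\sum_i(z_i-\alpha\mu_i)^+x^{(i)}$$

is feasible. It combines the scaling idea of [2, 3] with emergency supply. The expectation of any policy of finite cost exists by (A1) and is feasible for $z=\mu$, so $G_P^*\ge D$ still holds. Therefore

$$REVD^*\le\min_{\alpha\ \text{admissible}}\Big[\alpha+\lambda\sup_{P\in H}E_P(z-\alpha)^+\Big]. \tag{6}$$

The right side is the min-max *cost* of one newsvendor. Under dependence this simple bound cannot be improved.

**Theorem 6.** Let $H$ be any set of mean-one laws, let $\lambda\ge1$, and allow arbitrary dependence. The supremum of $REVD^*$ over covering programs with cost ratio $\lambda$ equals the right side of (6). Here $\alpha$ ranges over $[0,\infty)$ for the uncapacitated class and over $[0,1]$ for the whole class. If only the means are known, both suprema equal $\lambda$.

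The proof is in Appendix 7.8.

## 5 Numerical examples

Table 1 evaluates the results for uncapacitated programs. When $e$ is concave, the right side of (6) equals $1+\lambda e(1/\lambda)$. For $H(\sigma)$ this is $\min\{\lambda,1+\sigma\sqrt{\lambda-1}\}$.

Table 1: Worst min-max REVD over uncapacitated programs

| Information | $\lambda=4$ | $\lambda=9$ | $\lambda=25$ | $\lambda=100$ |
|---|---|---|---|---|
| Means, independent (exact) | 2.83 | 4.24 | 7.07 | 14.14 |
| Means, dependent (exact) | 4 | 9 | 25 | 100 |
| $H(0.5)$, independent (upper bound) | 1.62 | 1.88 | 2.35 | 3.33 |
| $H(0.5)$, dependent (exact) | 1.87 | 2.41 | 3.45 | 5.97 |

The usual rules do not achieve the first row. Take $n$ products with independent demands of mean one. Dedicated capacity costs $1$ per unit, shared capacity costs $1+\epsilon$, and a shortage costs $\lambda>1+\epsilon$.

1. The mean-value plan buys only dedicated capacity. Suppose that each demand equals $\lambda$ with probability $1/\lambda$ and is zero otherwise. Every plan without shared capacity then costs at least $\lambda n$, while $n$ shared units cost $(1+\epsilon)n+o(n)$. No rescaling of the mean-value plan has a ratio much below $\lambda$.

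2. Very rare and very large demands make the worst expected shortage cost $\lambda n$ for every plan. The min-max cost solution therefore buys nothing. Its ratio is $\lambda$ when demand is constant.

## 6 Conclusions and Future Work

For covering programs with independent demands, the worst-case value of distribution information is determined by a problem about one random variable. Without fixed capacities, it grows as $\lambda^{1/2}$ when the means are known, and as $\lambda^{1/3}$ when the variances are bounded as well. Under arbitrary dependence these rates become $\lambda$ and $\lambda^{1/2}$.

Several questions remain. Our surrogate depends on the program, and it need not attain the min-max REVD of that particular program. Its construction calls a solver for the program with a known law, which may be expensive when there are many stages. We have also not found closed forms for the exact constants of $H[a,b]$ and $H(\sigma)$.

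## 7 Appendix

### 7.1 Proof of Lemma 1

Let $V_n(x,z)=c^Tx$ if the constraints in (1) hold, and $+\infty$ otherwise. For $i=n,\dots,1$, define

$$W_i(x_0,\dots,x_{i-1},z_1,\dots,z_i)=\min_{x_i}V_i,\qquad V_{i-1}=\int W_i\,dQ_i(z_i).$$

By (A1) there is a constant $C_0$ such that $|x|\le C_0(1+c^Tx)$ whenever $x\ge0$ and $Ax+r\ge0$. Backward induction shows that every $V_i$ and $W_i$ is nonnegative, convex, lower semicontinuous and nondecreasing in the demands. Each is also at least $|x|/C_0-1$, where $x$ collects its decision arguments. Semicontinuity passes through the integral by Fatou's lemma, and through the minimum by compactness of the level sets.

So the minima are attained, and measurable minimizers exist [13, Chapter 14]. They define $x^Q$.

Write $z_i=z_{Q_i}(U_i)$ with independent uniform variables $U_i$. Every policy satisfies $EV_i\ge EW_i=EV_{i-1}$, even if $x_i$ is allowed to depend on $U_1,\dots,U_i$. Equality holds for $x^Q$. Hence $G_Q^*=\min V_0$, with or without this extra information. The value is finite because the policy $\sum_iz_ix^{(i)}$ is feasible, where $x^{(i)}$ attains the minimum in (A2).

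For $s\ge0$,

$$V_n(x+sx^{(i)},z+se_i)\le V_n(x,z)+st_i.$$

This inequality passes back through the recursion to $V_i$. Fix a history $h$ up to stage $i-1$ with $V_{i-1}(h)<\infty$, and put $w(s)=W_i(h,s)$. Since $x^{(i)}$ vanishes before stage $i$, the function $w$ is finite, convex, nondecreasing and $t_i$-Lipschitz on $[0,\infty)$. In particular the value stays finite along every demand path, so $x^Q$ is always feasible.

Let $\phi(u)$ be the right derivative of $w$ at $z_{P_i}(u)$. It is nonincreasing in $u$ and takes values in $[0,t_i]$. Each set $\{\phi>s\}$ is an initial interval of $(0,1)$, so

$$E_{P_i}w-E_{Q_i}w\le\int_0^1\phi\,(z_{P_i}-z_{Q_i})\,du=\int_0^{t_i}\!\int_{\{\phi>s\}}(z_{P_i}-z_{Q_i})\,du\,ds\le t_i\,d(P_i,Q_i).$$

When $x^Q$ is run under $P$, it follows that $EV_i\le EV_{i-1}+t_i\,d(P_i,Q_i)$. Summing over $i$ gives (2). ∎

### 7.2 Proof of Lemma 2

Realize $Q$ and $Q'$ with the same uniform variables, as $z_i=z_{Q_i}(U_i)$ and $z_i'=z_{Q_i'}(U_i)$. For $s\in[0,1]$, the vector $sz+(1-s)z'$ has independent coordinates with curves $sL_{Q_i}+(1-s)L_{Q_i'}$.

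The policy $sx^Q+(1-s)x^{Q'}$ is feasible for this demand and is adapted to the $U_i$. By Section 7.1, access to the $U_i$ does not lower the optimal cost. This proves convexity.

For admissible $\alpha$, we have $A(\alpha x^Q)+r\ge\alpha Bz+(1-\alpha)r\ge B(\alpha z)$. This proves the second claim. ∎

### 7.3 Proof of Lemma 3

Let $\rho$ be $\rho_H(\lambda)$ or $\rho_H^{cap}(\lambda)$, and let $I$ be $[0,\lambda]$ or $[0,1]$, respectively.

For each equally weighted list, the sum in (3) is continuous and convex in $\alpha$. By compactness of $I$ and the minimax theorem, a finite mixture of lists, with rational weights, gives a value of at least $\rho-\varepsilon/2$ on all of $I$. After repeating lists and entries, we obtain curves $L^{g,j}$ in $H$, for $g=1,\dots,J$ and $j\in\mathbb Z_m$, with

$$\alpha+\frac\lambda{Jm}\sum_{g,j}\max_u\Big[L^{g,j}(u)-\frac\alpha m\sum_kL^{g,k}(u)\Big]\ge\rho-\frac\varepsilon2 \tag{7}$$

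for $\alpha\in I$. The inequality also holds for $\alpha>\lambda$, because $\rho\le\lambda$.

*The program.* For each $(g,j)$, create a class $C_{g,j}$ of $N$ demands with mean one. Thus $n=JmN$. Variables $x_\theta$, $\theta\in\mathbb Z_m$, are chosen first, and variables $y_{g,j}$ are chosen after all demands are seen. The cost is $\sum_\theta x_\theta+\frac\lambda n\sum_{g,j}y_{g,j}$. The constraints are

$$y_{g,j}+N\sum_\theta x_\theta L^{g,j+\theta}(|S|/N)\ge\sum_{i\in S}z_i\qquad\text{for all }S\subseteq C_{g,j}.$$

In the capacitated case, add $\sum_\theta x_\theta\le1$.

All cost coefficients are positive, and $t_i=\lambda/n$. If every demand equals one, the constraints with $S=C_{g,j}$ force a cost of at least $\sum x_\theta+\lambda(1-\sum x_\theta)^+\ge1$. Any unit vector $x$ attains cost one. So $D=1$ and the cost ratio is $\lambda$.

*The laws.* Under $P^\theta$, the demands are independent, and those in $C_{g,j}$ have curve $L^{g,j+\theta}$. Let $\hat L$ be the Lorenz curve of the empirical law of that class. The best second-stage choice is

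$$\frac{y_{g,j}}N=\max_{u\in\{0,1/N,\dots,1\}}\Big[\hat L(u)-\sum_{\theta'}x_{\theta'}L^{g,j+\theta'}(u)\Big].$$

Let $\hat F$ and $F$ be the empirical and true distribution functions of the class. Then $\sup|\hat L-L^{g,j+\theta}|\le\int|\hat F-F|$. The expectation of this integral tends to zero by dominated convergence, since $E|\hat F-F|\le2(1-F)$. Rounding $u$ down to the grid lowers $L^{g,j+\theta}(u)$ by at most $L^{g,j+\theta}(1/N)$, and does not raise the subtracted term.

So, as $N\to\infty$, the expected cost of $x$ under $P^\theta$ converges, uniformly in $x$, to

$$\Psi_\theta(x)=\sum_{\theta'}x_{\theta'}+\frac\lambda{Jm}\sum_{g,j}\max_u\Big[L^{g,j+\theta}(u)-\sum_{\theta'}x_{\theta'}L^{g,j+\theta'}(u)\Big].$$

*The ratio.* Since $\Psi_\theta(e_\theta)=1$, we have $G^*_{P^\theta}\le1+o(1)$. Moreover, $\Psi_\theta(x)$ is the convex function $\Psi_0$ evaluated at a cyclic shift of $x$. The average of $\Psi_\theta(x)$ over $\theta$ is therefore at least $\Psi_0(\alpha/m,\dots,\alpha/m)$, where $\alpha=\sum_\theta x_\theta$. This is the left side of (7).

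Thus every policy, randomized or not, costs at least $\rho-\varepsilon/2-o(1)$ under some $P^\theta$. A large $N$ proves the lemma. ∎

### 7.4 Proof of Lemma 4

We first prove an elementary inequality. Let $\beta>0$, let $0\le k_j\le\beta$, and put $S_j=\sum_{l\le j}\omega_lk_l$. Then $(k_j-\alpha S_j)^+\le k_j(1-\alpha S_j/\beta)^+$. Hence

$$\sum_j\omega_j(k_j-\alpha S_j)^+\le\sum_j(S_j-S_{j-1})\Big(1-\frac{\alpha S_j}\beta\Big)^+\le\beta\int_0^1(1-\alpha s)^+ds . \tag{8}$$

Now take a weighted list in (3). Let $u_j$ attain the $j$th maximum, and order the list so that $u_1\le\dots\le u_m$.

(a) Put $k_j=L^j(u_j)\le1$. For $l\le j$, monotonicity gives $L^l(u_j)\ge k_l$. So the $j$th maximum is at most $k_j-\alpha S_j$. Apply (8) with $\beta=1$.

(b) Since $\alpha\ge1$, the maximizers can be chosen below one. Write $L^j(u_j)=u_j+\kappa_j(1-u_j)$, where $\kappa_j\ge0$, and put $k_j=\min\{\kappa_j,\beta\}$. The hypothesis and $\alpha\ge1$ give

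$$L^j(u_j)-\alpha u_j\le k_j(1-u_j).$$

For $l\le j$, concavity on $[u_l,1]$ gives $L^l(u_j)\ge u_j+k_l(1-u_j)$. For $l>j$, we have $L^l(u_j)\ge u_j$. So the $j$th maximum is at most $(1-u_j)(k_j-\alpha S_j)$. If $\beta=0$ this is zero. Otherwise apply (8). ∎

### 7.5 Proof of Lemma 5

Use the functions of Section 7.1 for the law $P$, and run $x^P$ on the truncated demands. Let $v_i$ be the value of $V_i$ along this run. By monotonicity in the demands, $Ev_i\le G_P^*\le\sum_jt_j\mu_j$.

Duality in (A2) gives a vector $\pi\ge0$ with $\pi^TBe_i=t_i$, and with $\pi^TA\le c^T$ on the columns of stages $i,\dots,n$. Let $x_{<i}$ denote the earlier decisions. If $x$ is feasible for a demand vector with $z_i=\ell$, then, because $r=0$,

$$t_i\ell\le\pi^TBz\le\pi^TAx\le c^Tx+C_1|x_{<i}|$$

for a constant $C_1$ that depends only on the program.

Hence $w(s)=W_i(h,s)$ satisfies $w(\ell)\ge t_i\ell-C_1|x_{<i}|$. We also have $w(0)\le v_{i-1}$ and $|x_{<i}|\le C_0(1+v_{i-1})$. Put $C_2=1+C_0C_1$. By convexity,

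$$w(z_i)-w(\min\{z_i,\ell\})\ge(z_i-\ell)^+\,\frac{w(\ell)-w(0)}\ell\ge(z_i-\ell)^+\Big(t_i-\frac{C_2(1+v_{i-1})}\ell\Big).$$

The demand $z_i$ is independent of $h$, so

$$Ev_i\le Ev_{i-1}-t_iE(z_i-\ell)^++\frac{C_2\mu_i}\ell\Big(1+\sum_jt_j\mu_j\Big).$$

Sum over $i$, and use $v_0=G_P^*$ and $Ev_n\ge G^*_{P\wedge\ell}$. ∎

### 7.6 Proof of Lemma 6

Take a weighted list with maximizers $u_j$, and put $\epsilon_j=L^j(u_j)-u_j\in[0,e(u_j)]$. Concavity gives $L^k(u)\ge u+\epsilon_k\tau(u,u_k)$. So the sum in (3) is at most

$$\sum_j\omega_j\Big[\epsilon_j-(\alpha-1)u_j-\alpha\sum_k\omega_k\epsilon_k\tau(u_j,u_k)\Big]. \tag{9}$$

This expression is affine in each $\epsilon_j$. We can therefore move each $\epsilon_j$ to $0$ or to $e(u_j)$ without lowering it. If $\epsilon_j=0$, the expression is convex in $u_j$. We can then move $u_j$ to $0$ or $1$, where $e$ vanishes. This proves the upper bound.

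Conversely, let $\epsilon_k=(1-\delta)e(u_k)$ with $0<\delta<1$. The curve $u+\epsilon_k\tau(u,u_k)$ describes a law with at most two atoms. It lies below a curve in $H$, so it belongs to $H$. For these curves, the sum in (3) is at least (9). Let $\delta\to0$. ∎

### 7.7 Proof of Theorem 5

The newsvendor is an uncapacitated covering program, so Theorem 2 gives $R_H(\lambda)\le\rho_H(\lambda)$.

Write $R=R_H(\lambda)$. The worst ratio is lower semicontinuous in the order and tends to infinity with it, so some order $q$ attains $R$. The point mass at one belongs to $H$ and has optimal cost one. Hence $q\le R$.

Suppose that $\lambda\ge4R$, and put

$$u_0=\frac{2R}\lambda\le\frac12,\qquad \beta=\frac{2(R-1)u_0}{1-u_0}.$$

We claim that Lemma 4(b) applies with this $\beta$ for every $\alpha\ge R+(R-1)u_0$.

Let $P\in H$ and $u_0\le u<1$. Replace the top fraction $u$ of $P$ by its average $h=L_P(u)/u$, and replace the rest by its average. The resulting two-point law is in $H$. Under it, ordering $h$ costs $h$, while ordering $q$ costs at least $q+\lambda u(h-q)$. So $q+\lambda u(h-q)\le Rh$, which gives

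$$h(\lambda u-R)\le q(\lambda u-1)\le R(\lambda u-1).$$

Since $\lambda u-R\ge\lambda u/2$, we get $h\le R+2R(R-1)/(\lambda u)$. That is,

$$L_P(u)\le Ru+(R-1)u_0 . \tag{10}$$

The last term is at most both $\beta$ and $\alpha-R$. Hence $L_P(u)\le\beta(1-u)+\alpha u$ for $u\ge u_0$.

By concavity, $(L_P(u)-u)/(1-u)$ is nondecreasing in $u$. By (10), it is at most $\beta$ at $u_0$. So $L_P(u)\le\beta(1-u)+u$ for $u\le u_0$, and the claim follows. Therefore

$$\rho_H(\lambda)\le\alpha+\frac{2R(R-1)}{(1-u_0)\,\alpha}\qquad\text{for all }\alpha\ge R+(R-1)u_0 . \tag{11}$$

The smallest such $\alpha$ gives $\rho_H(\lambda)-1\le(1+\frac12+4)(R-1)$. This is the last assertion of the theorem.

We turn to the factor $2\sqrt2$. If $\lambda\le4R^2$, Lemma 4(a) gives $\rho_H(\lambda)\le\sqrt{2\lambda}\le2\sqrt2R$.

If $\lambda>4R^2$, then $u_0<1/(2R)$. It follows that $(R-1)/(1-u_0)\le R$ and $(R-1)u_0\le R/8$. So $\alpha=\sqrt2R$ is allowed in (11), and

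$$\rho_H(\lambda)\le\sqrt2R+\frac{2R^2}{\sqrt2R}=2\sqrt2R.$$

For sharpness, let $q=\sqrt\lambda/2$, and let $z$ have any law with mean one. Every order $y$ costs at least $\max\{1,y\}$. If $y\le q$, the cost of $q$ exceeds that of $y$ by at most $q$. If $y>q$, the excess is at most

$$\lambda E(\min\{z,y\}-q)^+\le\lambda\Big(1-\frac qy\Big)\le\frac{\lambda y}{4q}=qy .$$

Thus $R_H(\lambda)\le1+\sqrt\lambda/2$ for every $H$.

The laws used for the lower bound in Theorem 3 are bounded. So for $\lambda\ge2$, $\rho_{H[1,b]}(\lambda)\to\sqrt{2\lambda}$ as $b\to\infty$. Finally, $\sqrt{2\lambda}/(1+\sqrt\lambda/2)\to2\sqrt2$ as $\lambda\to\infty$. ∎

### 7.8 Proof of Theorem 6

Only the lower bound remains. Let $\rho\le\lambda$ be the right side of (6), and fix $\varepsilon>0$. As in Section 7.3, there are $P^1,\dots,P^J\in H$ with

$$\alpha+\frac\lambda J\sum_gE_{P^g}(z-\alpha)^+\ge\rho-\varepsilon$$

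for every $\alpha$ in the relevant range.

*The program.* Let $m$ be a large prime. Take $J$ copies of the plane $\mathbb Z_m^2$, with one demand of mean one at each point, so $n=Jm^2$.

For each slope $\theta\in\mathbb Z_m$, a capacity $x_\theta$ is bought first, at unit cost. After the demands are seen, amounts $w_\ell\ge0$ are assigned to the nonvertical lines $\ell$ at no cost. In each plane, the lines of slope $\theta$ may receive at most $mx_\theta$ in total. Each point $i$ requires

$$y_i+\sum_{\ell\ni i}w_\ell\ge z_i,$$

where $y_i\ge0$ costs $\lambda/n$ per unit. In the capacitated case, add $\sum_\theta x_\theta\le1$.

Assumption (A1) holds, and $t_i=\lambda/n$. Put $\alpha=\sum_\theta x_\theta$. If every demand equals one, summing the point constraints shows that the cost is at least $\alpha+\lambda(1-\alpha)^+\ge1$. One unit of a single capacity attains cost one. So $D=1$ and the cost ratio is $\lambda$.

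*The laws.* Under law $\theta$, all points on a line $\ell$ of slope $\theta$ share one demand $z_\ell$. These line demands are independent, with law $P^g$ in plane $g$. A planner who knows $\theta$ buys $x=e_\theta$. By the law of large numbers, the expected cost is $1+o(1)$ as $m\to\infty$.

*The ratio.* Fix any $x$. A line $\ell$ of slope $\theta$ meets each line of another slope in its plane exactly once. Summing the constraints along $\ell$ gives $\sum_{i\in\ell}y_i+mw_\ell+m\alpha\ge mz_\ell$. Since $y$ and $w$ are nonnegative,

$$\sum_{i\in\ell}y_i\ge m(z_\ell-\alpha)^+-mw_\ell .$$

Now sum over the lines of slope $\theta$ in all planes. The expected cost under law $\theta$ is at least

$$\alpha+\frac\lambda J\sum_gE_{P^g}(z-\alpha)^+-\lambda x_\theta .$$

If $\alpha\le\lambda$, the average of this over $\theta$ is at least $\rho-\varepsilon-\lambda^2/m$. If $\alpha>\lambda$, the first-stage cost alone exceeds $\rho$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves the formula.

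When only the mean is known, $\sup_PE_P(z-\alpha)^+=1$ for every $\alpha\ge0$. The minimum in (6) is then $\lambda$. ∎
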